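# Online Batch Decision-Making with Outcome-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of treatments to batches of users when the time needed to observe an outcome may depend arbitrarily on that outcome. The observed responses are then a biased sample. We show that this bias can be controlled in polynomial time at a price that does not grow with the dimension. If an $\varepsilon$ fraction of outcomes is withheld, a weighted least squares estimator has mean absolute error $O(\varepsilon)$ plus sampling error, for every bounded covariate distribution. For a fixed number of treatments, outcome-dependent delay consequently adds only the mean delay to the regret of a linear contextual bandit. In the LASSO bandit model with sparsity $s$ and delay tail $\varepsilon(t)$, it adds $\sum_t\min\{\varepsilon(t),s^2\varepsilon(t)^2\}$, up to constants and an overhead polynomial in $s$ and $\log(dT)$. Lower bounds match both delay terms for every tail.

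## 1 Introduction

In advertising, a purchase and a decision not to purchase become known at different times. In a clinical trial, a relapse may be recorded long before a remission can be confirmed. An agent that updates its policy between batches therefore sees a sample that was selected by the outcomes themselves.

Wang and Cheng (2020) extended the LASSO bandit of Bastani and Bayati (2020) to batches. Their analysis rests on a rate of optimal allocation condition, which keeps the collected covariates well conditioned. They closed by asking for a design guideline under delayed feedback, and whether their condition extends to that setting.

When delay depends on the outcome, a well conditioned design does not remove the selection bias. With a pending fraction $\varepsilon$, the LASSO error bound acquires a term of order $s\varepsilon$, and the resulting regret bound pays $s$ times the mean delay. We remove this factor by using the covariates of the pending users, which the agent has already seen.

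**Contributions.** There are three.

1. We give a *pending balance condition* on regression weights, and two efficient rules that enforce it. With $p$ parameters and $n$ users, the mean absolute error is $O(\varepsilon+\sqrt{p\log(pn)/n})$ (Theorem 1). No eigenvalue condition or model for the delay is needed. The second rule covers dimensions far above the sample size (Theorem 2).
2. We obtain polynomial-time policies for linear and sparse models (Theorems 3 and 4). They do not know the delay distribution, and batch size enters their regret additively.
3. We prove that both delay terms are optimal for every tail function (Theorem 5).

**Related works.** Fan et al. (2023) and Liu and Song (2025) sharpen the theory of sparse bandits with batched or immediate feedback. Howson et al. (2023) treat delays independent of outcomes, with a penalty polynomial in the dimension. Without covariates, Gael et al. (2020) study heavy-tailed delays and Lancewicki et al. (2021) allow dependence on the reward.

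The closest bandit results are those of Zhang et al. (2025), where the delay is proportional to the payoff, and Schlisselberg et al. (2026). The latter find that loss-dependent delays make linear bandits over general action sets harder than multi-armed bandits. Treating withheld outcomes as corruptions, as in He et al. (2022), multiplies their number by the dimension. We show that no such factor is needed with independent users and a fixed number of treatments.

Ma et al. (2024) and Verchand et al. (2026) study regression with outcomes missing not at random under Gaussian noise. Our noise may be asymmetric and depend on the covariates. A minimum-distance estimator in the style of Yatracos (1985) would also have bias $O(\varepsilon)$, but it requires a search over sign patterns of linear functions.

We borrow several tools:

- uncertainty weighting from He et al. (2022);
- matrix barriers from Batson et al. (2012) and Cohen et al. (2016);
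- norm potentials from Gentile (2003);
- the allocation rule of Abe and Long (1999), with the epoch analysis of Simchi-Levi and Xu (2022).

The balance condition is also related to spectral filtering under covariate shift (Goel et al., 2024) and to defensive forecasting (Vovk et al., 2005).

**A toy example for illustration.** Let a fraction $2\varepsilon$ of users have scalar covariate $x=1$ and the rest have $x=\sqrt\varepsilon$. Outcomes are fair signs, so the true coefficient is zero. Negative outcomes in the first group are delayed and recorded as zero. Least squares converges to a coefficient of at least $1/3$, so its mean absolute error is at least $\sqrt\varepsilon/3$. With weights $1/x$, the error is exactly $\varepsilon$. In higher dimension, weights based on the covariates alone cannot achieve this (Proposition 1).

**Notation.** We write $A\lesssim B$ for $A\le CB$. Constants are universal, except in the analysis of the sparse policy, where they may depend on $K,C_0,h,p_*,\phi_0$. Matrix norms $\|\cdot\|_\kappa$ are entrywise, and $\|a\|_U^2=a^\top Ua$.

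## 2 Batch Decision Making with Pending Outcomes

**Treatment efficacy and delay model.** There are $T\ge2$ users, arriving in batches of $N$, and $K\ge2$ treatments. Thus $T$ counts users rather than batches. User $i$ has covariate $X_i$, potential outcomes $Y_i(w)\in[-1,1]$, and potential delays $D_i(w)\in\{0,1,\dots,\infty\}$. These are i.i.d. across users, and the delays may depend arbitrarily on the user's covariate and outcomes.

The agent sees $X_i$ and chooses $w_i$. The outcome $Y_i(w_i)$ and its arrival time are available to batches that begin after time $i+D_i(w_i)$. We assume
$$P(D(w)\ge t)\le\varepsilon(t)\qquad\text{for all } w \text{ and } t\ge1,$$
where $\varepsilon(\cdot)\in[0,1]$ is nonincreasing and unknown. Let $f(x,w)=E[Y(w)\mid X=x]$. We consider two models.

- *Linear model.* Here $f(x,w)=\langle\theta,a(x,w)\rangle$ for known features in $\mathbb R^p$ with $\|a\|_2^2\le p$. The parameter lies in a known closed convex set $\Theta$. Every $\theta'\in\Theta$ has $\|\theta'\|_2^2\le p$ and $|\langle\theta',a\rangle|\le1$. We assume efficient convex optimization over $\Theta$.
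- *Sparse model.* Here $f(x,w)=\langle\beta_w,x\rangle$ with $x\in[-1,1]^d$, $\|\beta_w\|_1\le1$ and $\|\beta_w\|_0\le s$.

**Technical assumptions.** Only the sparse model uses the following conditions, which are those of Wang and Cheng (2020).

**Assumption 1 (Margin).** For $w\ne w'$ and $z>0$, $P(0<|f(X,w)-f(X,w')|\le z)\le C_0z$.

**Assumption 2 (Treatment optimality).** The treatments split into $\mathcal W_{\rm opt}$ and $\mathcal W_{\rm sub}$. Each $w\in\mathcal W_{\rm sub}$ is everywhere worse than the best treatment by more than $h$. Each $w\in\mathcal W_{\rm opt}$ has $P(X\in U_w)\ge p_*$, where $U_w$ is the set on which $w$ beats all others by more than $h$.

**Assumption 3 (Compatibility).** Write $\Sigma\in\mathcal C(S,\phi)$ if $\phi^2\|v_S\|_1^2\le|S|\,v^\top\Sigma v$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. For $w\in\mathcal W_{\rm opt}$, $E[XX^\top\mid X\in U_w]\in\mathcal C(\operatorname{supp}\beta_w,\phi_0)$.

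**Performance metric.** The regret is
$$\operatorname{Regret}(T)=E\sum_{i=1}^T\Big[\max_wf(X_i,w)-f(X_i,w_i)\Big].$$

**Pending balance condition.** A *censored sample* consists of $n$ i.i.d. rows $(a_i,c_i,y_i,o_i)$ with $|y_i|\le1$ and $E[y_i\mid a_i,c_i]=\langle\theta,a_i\rangle$. The indicator $o_i$ marks a pending outcome and may depend on $y_i$. The number $c_i\ge1$ is an importance weight, equal to one in ordinary regression. We observe $a_i,c_i,o_i$ and $\tilde y_i=(1-o_i)y_i$.

For weights $\omega_i>0$, define
$$\hat\theta\in\arg\min_{\theta'\in\Theta}\sum_i\omega_i(\tilde y_i-\langle\theta',a_i\rangle)^2.\tag{1}$$
Put $\xi_i=y_i-\langle\theta,a_i\rangle$, $\Delta_i=\langle\hat\theta-\theta,a_i\rangle$ and $Q=\sum_i\omega_i\Delta_i^2$. First-order optimality gives
$$Q\le\sum_i\omega_i\xi_i\Delta_i+\sum_io_i\omega_i|\Delta_i|.$$
Since $2\omega|\Delta|\le c+\omega^2\Delta^2/c$, it follows that
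$$Q\le2\sum_i\omega_i\xi_i\Delta_i+\sum_io_ic_i+\sum_i\Big(\frac{o_i\omega_i^2}{c_i}-\omega_i\Big)\Delta_i^2.\tag{2}$$

**Definition 1.** For $c_i\equiv1$, weights satisfy the *pending balance condition at level $Z$* if $\omega_i$ depends only on $a_i$ and earlier rows, and

1. $\sum_i(o_i\omega_i^2-\omega_i)\langle a_i,v\rangle^2\le Z$ for all $v\in\Theta-\Theta$;
2. $\sum_i1/\omega_i\le Z$.

Under this condition, (2) and $2|\Delta|\le\omega\Delta^2+1/\omega$ give
$$\sum_i|\Delta_i|\le\sum_i\omega_i\xi_i\Delta_i+\tfrac12\sum_io_i+Z.\tag{3}$$
One may read $1/\omega_i$ as a forecast of the probability that row $i$ is pending. The forecast is tested only against squares of linear functions, so the delay mechanism never has to be learned.

## 3 Balanced Weighting Algorithms

### 3.1 Weights for the linear model

Fix $\gamma\ge1$ such that $c_i\le\gamma$. Start from $V_0=I$ and, for $i=1,\dots,n$, set
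$$\omega_i=\min\Big\{\gamma,\ \frac{c_i}{\sqrt{2\gamma}\,\|a_i\|_{V_{i-1}^{-1}}}\Big\},\qquad V_i=V_{i-1}+\Big(\omega_i-\frac{o_i\omega_i^2}{c_i}\Big)a_ia_i^\top.\tag{4}$$
Every row adds to $V_i$, and a pending row also subtracts from it. Later rows in the same direction then receive less weight. The computation takes $O(np^2)$ operations.

**Theorem 1 (Deviation inequality with pending outcomes).** Let $\eta\in(0,1/2)$ and use (1) with the weights (4). With probability at least $1-\eta$, the error $\Delta=\langle\hat\theta-\theta,a\rangle$ on a fresh row satisfies
$$E\min\{\gamma\Delta^2,\ c|\Delta|\}\lesssim E[oc]+\frac{\gamma p\log(2\gamma pn/\eta)}n.$$
In particular, if $c\equiv1$ and $\gamma=\max\{1,\sqrt{n/(p\log(2pn/\eta))}\}$, then
$$E|\Delta|\lesssim P(o=1)+\sqrt{\frac{p\log(2pn/\eta)}n}.$$

The weights have to react to the pending indicators.

**Proposition 1.** For every $p$ there is a law on $\{\pm1\}^p$ with the following property. For every weight function $\omega(a)>0$ and every $\varepsilon\le1/(Cp^2)$, some censored sample with $P(o=1)=\varepsilon$ makes unconstrained population weighted least squares have $E|\Delta|\ge\varepsilon\sqrt{p/3}$.

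### 3.2 Weights for high-dimensional covariates

Now let $a_i=x_i\in[-1,1]^d$ and $c_i\equiv1$. Fix $\gamma\ge1$. Put $\kappa=2+2\log d$, $\kappa'=\kappa/(\kappa-1)$ and $\Lambda=e^2\kappa\gamma^4$, and define
$$\Phi(G)=\max_{P\succeq0}\Big\{\langle G,P\rangle-\frac\Lambda2\|P\|_{\kappa'}^2\Big\}.$$
Start from $G_0=0$. Let $P_i$ be the maximizer for $G_{i-1}$, and set
$$\omega_i=\min\{\gamma,\ (x_i^\top P_ix_i)^{-1/2}\},\qquad G_i=G_{i-1}+(o_i\omega_i^2-\omega_i)x_ix_i^\top.\tag{5}$$
Each step is a convex program of polynomial size. Write $\hat\varepsilon=n^{-1}\sum_io_i$.

**Theorem 2 (High-dimensional deviation inequality).** Let $\eta\in(0,1/2)$ and $L=\log(2d/\eta)$. With probability at least $1-\eta$, the following holds for every closed convex $\Theta\ni\theta$. If $\Theta$ has $\ell_1$-diameter at most $R$, the estimator (1) with the weights (5) satisfies
$$E|\Delta|\lesssim\hat\varepsilon+\frac1\gamma+R\gamma\sqrt{\frac Ln}+(R\gamma)^4\frac Ln.$$

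For the unit $\ell_1$-ball and $n\ge L$, the choice $\gamma=(n/L)^{1/5}$ gives error $O(\hat\varepsilon+(L/n)^{1/5})$, with no further condition on the covariates.

## 4 Allocation Policies

Both policies know $T$ and run in epochs $m=0,1,\dots$ of $2n_m$ users, where $n_m=2^mn_0$ and $N$ divides $n_0$. At the end of epoch $m$, they use only outcomes of users who have waited at least $n_m$ steps. Such a user is marked pending if $D_i(w_i)\ge n_m$, which the agent can determine.

### 4.1 Policy for the linear model

Take $n_0=N$, $L_T=\log(2KpT)$ and $\gamma_m=\max\{2K,\sqrt{Kn_m/(pL_T)}\}$. Let $f_m$ be the current estimate, with $f_0$ given by any element of $\Theta$. Put $g_m(x,w)=\max_{w'}f_m(x,w')-f_m(x,w)$.

In epoch $m$, select one maximizer of $f_m(x,\cdot)$. Give every other treatment probability
$$\rho_m(w\mid x)=\frac1{K+\gamma_mg_m(x,w)/4},$$
and give the remaining probability to the maximizer. Compute $f_{m+1}$ from the first half of the epoch by (1) and (4), with $\gamma=\gamma_m$ and $c_i=1/\rho_m(w_i\mid X_i)$.

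### 4.2 Policy for the sparse model

This policy knows $s$ and the constants in Assumptions 1–3. Put $\ell=\log(2d^2T^4)$, $\delta_n=\sqrt{2\ell/n}$ and $\phi^2=p_*\phi_0^2$. On a censored sample of size $n$, "LASSO" means a minimizer of
$$\frac1n\sum_i(\tilde y_i-\langle\beta,x_i\rangle)^2+4(\hat\varepsilon+\delta_n)\|\beta\|_1.$$

A *run* has parameters $(q,\tau)$. Its first $Kq$ users form the teamwork sample, with $q$ users per treatment. Let $n_0$ be the least multiple of $N$ that is at least $Kq$. The rest of epoch 0 is allocated arbitrarily.

At the end of epoch $m$, let $\hat\varepsilon_m$ be the largest pending fraction among the $K$ teamwork samples. It is nonincreasing in $m$.

**Step 1: Screen treatments.** Fit unweighted least squares over the unit $\ell_1$-ball to each teamwork sample. Keep a treatment if it is estimated best for at least a $p_*/2$ fraction of the covariates in the second half of epoch 0. If none qualifies, keep all.

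**Step 2: Allocate greedily.** In epoch $m+1$, choose the kept treatment with the largest estimated efficacy. The estimates are as follows.

- **(a)** If $\hat\varepsilon_m>\tau$, apply (1) and (5) to each teamwork sample with $\gamma=1/\hat\varepsilon_m$. Take $\Theta$ to be the $\ell_1$-ball of radius $64s\hat\varepsilon_m/\phi^2$ around that sample's LASSO.
- **(b)** The first time that $\hat\varepsilon_m\le\tau$, use the teamwork LASSO.
- **(c)** Thereafter, use the LASSO on the first half of epoch $m$. When fitting $w$, replace users given other treatments by rows with $x=0$ and $y=o=0$.

Choose a small constant $c_1$ and then a large constant $C_1$. A *short run* has $q=\lceil C_1s^2\ell\rceil$ and $\tau=c_1/s$. A *long run* has $q=\lceil C_1s^6\ell\rceil$ and $\tau=c_1/s^2$. Define
$$\psi(z)=\min\{z,s^2z^2\},\qquad\chi(z)=\min\{1,s^2z^2\}.$$
The policy begins with a short run. It switches permanently to a fresh long run after the first epoch $m$ for which
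$$\sum_{k\le m}n_k\,\chi(\hat\varepsilon_k)\,\mathbf 1\{\hat\varepsilon_k>s^{-2}\}>s^6\ell.\tag{6}$$

## 5 Regret Analysis

**Theorem 3 (Linear model).** The policy of Section 4.1 runs in polynomial time and satisfies
$$\operatorname{Regret}(T)\lesssim N+\sqrt{KpT\log(2KpT)}+\sum_{t=1}^T\min\{1,K\varepsilon(t)\}.$$

**Theorem 4 (Sparse model).** Under Assumptions 1–3, the policy of Section 4.2 runs in polynomial time and satisfies
$$\operatorname{Regret}(T)\lesssim N+s^2\ell\log T+\sum_{t=1}^T\min\{\varepsilon(t),s^2\varepsilon(t)^2\}+\min\Big\{s^6\ell,\ \sum_{t=1}^T\chi(\varepsilon(t))\Big\}.$$

The last term vanishes without delay and never exceeds $s^6\ell$.

**Theorem 5 (Lower bounds).** Fix any nonincreasing $\varepsilon(\cdot)\in[0,1]$ and any policy. The policy may know $\varepsilon(\cdot)$ and use unlimited computation.

1. If $p\ge K\lceil\log_4T\rceil$, some linear instance has
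$$\operatorname{Regret}(T)\ge\frac1{64}\Big(\sum_{t=1}^T\min\{1,K\varepsilon(t)\}-1\Big).$$
2. If $d\ge s\ge4$, some sparse instance with $K=2$, $C_0=9$, $h=1/2$, $p_*=1/4$ and $\phi_0^2=1/3$ has
$$\operatorname{Regret}(T)\gtrsim\sum_{t=1}^T\min\{\varepsilon(t),s^2\varepsilon(t)^2\}.$$

The sum $\sum_t\varepsilon(t)$ is the mean of a delay with tail $\varepsilon$. For fixed $K$, both delay terms are therefore at most a constant times this mean. The term $\sqrt{pT}$ is the usual rate without delay (Chu et al., 2011).

The sparse model also tolerates an infinite mean. For $\varepsilon(t)=t^{-\alpha}$, fixed $\alpha$ and large $T$, its delay term has the following order.

| Tail exponent | Delay term |
|---|---|
| $\alpha>1$ | $1$ |
| $\alpha=1$ | $\log s$ |
| $1/2<\alpha<1$ | $s^{2(1-\alpha)/\alpha}$ |
| $\alpha=1/2$ | $s^2\log T$ |
| $0<\alpha<1/2$ | $s^2T^{1-2\alpha}$ |

Thus regret polylogarithmic in $T$ is attainable exactly when $\alpha\ge1/2$.

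Both upper bounds charge each epoch to the fraction of outcomes still pending when it starts. They then use the fact that, for nondecreasing $\zeta\ge0$,
$$\sum_{m:\,n_m\le T}n_m\zeta(\varepsilon(n_m))\le2\sum_{t=1}^T\zeta(\varepsilon(t)).\tag{7}$$
This holds because the ranges $(n_m/2,n_m]$ are disjoint. The lower bounds use delays that disclose the parameter one digit at a time. Full proofs are in the supplement.

## 6 Discussion and Conclusions

Under outcome-dependent delay, the rate of optimal allocation still controls the LASSO once the pending fraction is below $s^{-2}$. Above that level, the pending balance condition gives the optimal bias. The agent can enforce it from the covariates and pending indicators alone.

Our optimality claims concern the delay terms. We do not claim that the overhead $s^6\ell$, the term $s^2\ell\log T$, or the factor $\sqrt K$ in Theorem 3 is optimal. We assume bounded outcomes, whereas Wang and Cheng allow sub-Gaussian noise. It remains open whether a polynomial-time policy can reduce the overhead to order $s^2\ell$.

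## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abe and Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Ball, Carlen and Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*.
- Bastani and Bayati (2020). Online decision making with high-dimensional covariates. *Operations Research*.
- Batson, Spielman and Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*.
- Bühlmann and van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.
- Chu, Li, Reyzin and Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Cohen, Musco and Pachocki (2016). Online row sampling. *APPROX*.
- Fan, Wang, Yang and Ye (2023). Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180.
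- Gael, Vernade, Carpentier and Valko (2020). Stochastic bandits with arm-dependent delays. *ICML*.
- Gentile (2003). The robustness of the p-norm algorithms. *Machine Learning*.
- Goel, Shetty, Stavropoulos and Vasilyan (2024). Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*.
- He, Zhou, Zhang and Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Howson, Pike-Burke and Filippi (2023). Delayed feedback in generalised linear bandits revisited. *AISTATS*.
- Lancewicki, Segal, Koren and Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- Liu and Song (2025). Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.
- Ma, Verchand, Berrett, Wang and Samworth (2024). Estimation beyond missing (completely) at random. Preprint.
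- Schlisselberg, Zhang and Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Simchi-Levi and Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Verchand, Pensia, Haque and Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
- Vovk, Takemura and Shafer (2005). Defensive forecasting. *AISTATS*.
- Wang and Cheng (2020). Online batch decision-making with high-dimensional covariates. *AISTATS*. arXiv:2002.09438.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
- Zhang, Wang and Luo (2025). Contextual linear bandits with delay as payoff. arXiv:2502.12528.

---

# Supplement

We use the following form of Chernoff's inequality. If $\bar Z$ averages $n$ i.i.d. variables in $[0,B]$, then with probability at least $1-\eta$,
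$$\bar Z\le2EZ+\frac{CB\log(2/\eta)}n,\qquad EZ\le2\bar Z+\frac{CB\log(2/\eta)}n.\tag{8}$$

In a censored sample, condition on the earlier rows and on $(a_i,c_i)$. Then $\xi_i$ is centered and lies in an interval of length two, so it is 1-sub-Gaussian. Under both weight rules, $\omega_i$ is fixed by this conditioning, because it does not use $o_i$.

## A Proofs of Theorem 1 and Proposition 1

Put $v=\hat\theta-\theta$, $W=\sum_io_ic_i$ and $H_i=\min\{\gamma\Delta_i^2,c_i|\Delta_i|\}$.

**The barrier stays positive.** Let $u_i=\|a_i\|_{V_{i-1}^{-1}}$, $A_i=\omega_iu_i^2$ and $B_i=o_i\omega_i^2u_i^2/c_i$. By (4),
$$B_i\le\frac{o_ic_i}{2\gamma}\le\frac12.$$
Since $a_ia_i^\top\preceq u_i^2V_{i-1}$, induction gives $V_i\succeq(1-B_i)V_{i-1}\succ0$. Moreover,
$$\frac{\det V_i}{\det V_{i-1}}=1+A_i-B_i\ge(1+A_i)(1-B_i).$$
The logarithm of this ratio is at least $\frac12\min\{A_i,1\}-2B_i$. As $V_n\preceq(1+n\gamma p)I$, summing gives
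$$\sum_i\min\{A_i,1\}\le2p\log(1+n\gamma p)+2W/\gamma.\tag{9}$$

**Reduced weights cost little.** If $\omega_i=\gamma$, then $H_i\le\omega_i\Delta_i^2$. Otherwise $A_i=c_i^2/(2\gamma\omega_i)$, and
$$H_i\le c_i|\Delta_i|\le\omega_i\Delta_i^2+\frac{c_i^2}{4\omega_i}=\omega_i\Delta_i^2+\frac{\gamma A_i}2.$$
Also $H_i\le2\gamma$. Hence $H_i\le\omega_i\Delta_i^2+2\gamma\min\{A_i,1\}$ in all cases, and (9) yields
$$\sum_iH_i\le Q+4W+4\gamma p\log(1+n\gamma p).\tag{10}$$

**The weighted error is small.** The last sum in (2) equals $\|v\|_2^2-v^\top V_nv$, which is at most $\|v\|_2^2$.

For the noise we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $b_i$, conditionally 1-sub-Gaussian $\xi_i$ and $S=I+\sum_ib_ib_i^\top$, it states that with probability at least $1-\eta/3$,
$$\Big\|\sum_i\xi_ib_i\Big\|_{S^{-1}}^2\le\log\det S+2\log(3/\eta).$$
Take $b_i=\omega_ia_i/\sqrt\gamma$. The right side is at most $r^2=p\log(1+n\gamma p)+2\log(3/\eta)$. Since $\omega_i\le\gamma$, we have $v^\top Sv\le\|v\|_2^2+Q$. Therefore
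$$2\sum_i\omega_i\xi_i\Delta_i\le2r\sqrt{\gamma(\|v\|_2^2+Q)}\le2\gamma r^2+\tfrac12(\|v\|_2^2+Q).$$
Now (2) gives $Q\le4\gamma r^2+2W+3\|v\|_2^2$, where $\|v\|_2^2\le4p$. With (10),
$$\sum_iH_i\lesssim W+\gamma p\log(2\gamma pn/\eta).$$

**Passing to a fresh row.** The map $z\mapsto\min\{\gamma z^2,c|z|\}$ is $2\gamma$-Lipschitz and takes values in $[0,2\gamma]$ on $[-2,2]$. The set $\Theta-\theta$ contains a Euclidean $1/(n\sqrt p)$-net of size at most $(1+4pn)^p$. Moving to the nearest net point changes the loss by at most $2\gamma/n$.

Apply (8) to the loss at every net point, with a union bound, and to $W/n$. This proves the first claim. The second follows from $|z|\le1/\gamma+\min\{\gamma z^2,|z|\}$, and is trivial when $\gamma=1$. ∎

**Proof of Proposition 1.** Let $a$ be a vector of four-wise independent fair signs, uniform on $O(p^2)$ points, as in the standard construction. Then $E\langle a,v\rangle^4\le3\|v\|_2^4$, so Hölder's inequality gives $E|\langle a,v\rangle|\ge\|v\|_2/\sqrt3$.

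Population weighted least squares returns $E[z(a)\tilde y]$, where $z(a)=(E[\omega aa^\top])^{-1}\omega(a)a$. Since $E\langle z(a),a\rangle=p$, some support point $a_0$ has $\|z(a_0)\|_2\ge\sqrt p$. Let $y$ be an independent fair sign, so $\theta=0$. Withhold total probability $\varepsilon$ from the event $\{a=a_0,\ y=-1\}$. The estimate is then $\varepsilon z(a_0)$. ∎

## B Proof of Theorem 2

For $1<\kappa'\le2$, the function $\frac12\|\cdot\|_{\kappa'}^2$ is $(\kappa'-1)$-strongly convex in $\|\cdot\|_{\kappa'}$ (Ball et al., 1994). Here $\kappa'-1\ge1/\kappa$. Thus, if $P$ attains $\Phi(G)$, then for every symmetric $F$,
$$\Phi(G+F)\le\Phi(G)+\langle F,P\rangle+\frac{\kappa\|F\|_\kappa^2}{2\Lambda}.$$

Apply this with $F=G_i-G_{i-1}$. Since $\|x_ix_i^\top\|_\kappa\le d^{2/\kappa}\le e$, we have $\|F\|_\kappa^2\le e^2(o_i\gamma^4+\gamma^2)$. The last term is therefore at most $(o_i+\gamma^{-2})/2$.

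Put $u_i^2=x_i^\top P_ix_i$. By (5), $\omega_iu_i\le1$ and $1/\omega_i\le1/\gamma+\omega_iu_i^2$. Hence
$$\langle F,P_i\rangle=o_i\omega_i^2u_i^2-\omega_iu_i^2\le o_i+\frac1\gamma-\frac1{\omega_i}.$$
Summing from $\Phi(0)=0$ gives
$$\Phi(G_n)+\sum_i\frac1{\omega_i}\le\frac{3n}2\Big(\hat\varepsilon+\frac1\gamma\Big).$$

We have $\Phi\ge0$. For $\|v\|_1\le R$, the choice $P=vv^\top$ shows that $v^\top G_nv\le\Phi(G_n)+\Lambda R^4/2$. The balance condition thus holds at level
$$Z=\frac{3n}2\Big(\hat\varepsilon+\frac1\gamma\Big)+\frac{\Lambda R^4}2.$$

By Azuma's inequality, with probability at least $1-\eta/2$,
$$\Big\|\sum_i\omega_i\xi_ix_i\Big\|_\infty\lesssim\gamma\sqrt{nL}.$$
On this event, (3) bounds $n^{-1}\sum_i|\Delta_i|$ by the claimed quantity.

Finally, symmetrization, contraction and the bounded differences inequality give, with probability at least $1-\eta/2$,
$$E|\langle x,v\rangle|\le\frac1n\sum_i|\langle x_i,v\rangle|+C\|v\|_1\sqrt{L/n}\qquad\text{for all }v.$$
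Neither event depends on $\Theta$. ∎

It suffices to compute a positive semidefinite matrix within entrywise $\ell_1$-distance $\gamma^{-3}$ of $P_i$. This changes each step of the potential inequality by at most $1/\gamma$.

## C Proof of Theorem 3

For a randomized allocation rule $\pi$, let $R(\pi)$ be its regret per user and put $\hat R_m(\pi)=E_\pi g_m$. By construction,
$$\frac1{\rho_m}\le K+\frac{\gamma_mg_m}4\le\gamma_m,\qquad\hat R_m(\rho_m)\le\frac{4K}{\gamma_m}.\tag{11}$$

**One epoch.** Given all earlier users, the first half of epoch $m$ is a censored sample with
$$E[oc]=\sum_wP(D(w)\ge n_m)\le K\varepsilon(n_m).$$
Apply Theorem 1 in each epoch with $\eta=T^{-2}$. Failures contribute $O(1)$ to the regret, so assume that none occurs.

Write $\Delta=f_{m+1}-f$. Splitting at $|\Delta|=c/(4\gamma_m)$ shows that
$$c|\Delta|\le\frac{c^2}{4\gamma_m}+4\min\{\gamma_m\Delta^2,c|\Delta|\}.$$
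Multiply by $\pi(w\mid x)\le1$ and take expectations under $\rho_m$. By (11), Theorem 1 and $|\Delta|\le2$, every $\pi$ satisfies
$$E_\pi|\Delta|\le\frac{\hat R_m(\pi)}{16}+e_m,\qquad e_m=C\min\Big\{1,\sqrt{\frac{KpL_T}{n_m}}+K\varepsilon(n_m)\Big\}.\tag{12}$$

**Induction.** Put $E_0=2$ and $E_{m+1}=E_m/4+3e_m$. We claim that, for all $\pi$,
$$R(\pi)\le2\hat R_m(\pi)+E_m,\qquad\hat R_m(\pi)\le2R(\pi)+E_m.$$
This is clear for $m=0$. If it holds at $m$, then (12) gives $E_\pi|\Delta|\le R(\pi)/8+z$, where $z=E_m/16+e_m$.

Comparing $\pi$ with the optimal rule gives $R(\pi)\le\hat R_{m+1}(\pi)+R(\pi)/8+2z$. Thus
$$R(\pi)\le\tfrac87\hat R_{m+1}(\pi)+\tfrac{16}7z.$$
In particular, the rule that is greedy for $f_{m+1}$ has regret at most $16z/7$. Comparing $\pi$ with that rule gives
$$\hat R_{m+1}(\pi)\le\tfrac98R(\pi)+\tfrac{16}7z.$$
Since $16z/7\le E_{m+1}$, the claim follows.

**Summation.** Epoch 0 costs at most $4N$. By (11), each later epoch costs at most $2n_m(8K/\gamma_m+E_m)$. Also $n_{m+1}E_{m+1}=n_mE_m/2+6n_me_m$, so
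$$\sum_mn_mE_m\le4N+12\sum_mn_me_m,$$
where the last sum runs over completed epochs. Summing the geometric series and applying (7) proves the theorem. ∎

## D Proof of Theorem 4

**Lemma 1.** Take a censored sample with $x_i\in[-1,1]^d$, coefficient $\beta$ and $\Sigma=E[xx^\top]$, where $\|\beta\|_1\le1$ and $\|\beta\|_0\le s$. With probability at least $1-2T^{-4}$:

1. The error $v$ of least squares over the unit $\ell_1$-ball satisfies $v^\top\Sigma v\le2\hat\varepsilon+6\delta_n$.
2. If $\Sigma\in\mathcal C(\operatorname{supp}\beta,\phi)$ and $32s\delta_n\le\phi^2$, the LASSO has $\ell_1$-error at most $32s(\hat\varepsilon+\delta_n)/\phi^2$.

*Proof.* Hoeffding's inequality gives $\|\hat\Sigma-\Sigma\|_\infty\le\delta_n$ and $\|n^{-1}\sum_i\xi_ix_i\|_\infty\le\delta_n$. Hence
$$\Big\|\frac1n\sum_ix_i(\tilde y_i-\langle\beta,x_i\rangle)\Big\|_\infty\le\hat\varepsilon+\delta_n.\tag{13}$$
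Part 1 follows from first-order optimality and $\|v\|_1\le2$.

For part 2, put $S=\operatorname{supp}\beta$. On the compatibility cone, $|v^\top(\hat\Sigma-\Sigma)v|\le16\delta_n\|v_S\|_1^2$. Thus $\hat\Sigma\in\mathcal C(S,\phi/\sqrt2)$.

Now apply Theorem 6.1 of Bühlmann and van de Geer (2011). It states that if the penalty $\lambda$ is at least four times the left side of (13) and $\hat\Sigma\in\mathcal C(S,\phi')$, then the $\ell_1$-error is at most $4\lambda|S|/\phi'^2$. ∎

Put $\varepsilon_m=\max_wP(D(w)\ge n_m)$. Let $\zeta=\chi$ for a short run and $\zeta=\psi$ for a long run.

**Lemma 2.** Outside an event of probability $O(T^{-2})$, the conditional expected regrets of epochs $0,\dots,m+1$ of a run sum to
$$O\Big(N+q+(m+1)s^2\ell+\sum_{k\le m}n_k\zeta(\varepsilon_k)\Big),$$
simultaneously for all completed epochs $m$.

*Proof.* We may assume $Kq\le T$. Each event below fails with probability $O(T^{-4})$. We take a union bound over treatments, epochs and the at most $q$ possible values of $\gamma$ in case (a).

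For large $C_1$, we have $\delta_q\le\tau$ and $32s\delta_q\le\phi^2$. Moreover, (8) gives
$$\hat\varepsilon_m\le2\varepsilon_m+\frac{c_1}{2s^2},\qquad\varepsilon_m\le2\hat\varepsilon_m+\frac{c_1}{2s^2}.\tag{14}$$
For $w\in\mathcal W_{\rm opt}$, the second-moment matrix of the teamwork sample dominates $p_*E[XX^\top\mid X\in U_w]$. Part 2 of Lemma 1 therefore applies to that sample.

*Screening.* Suppose $\hat\varepsilon_m\le c_1$. By part 1 of Lemma 1, the set on which some estimated efficacy is wrong by at least $h/2$ has probability at most $32Kc_1/h^2\le p_*/4$.

Off this set, no suboptimal treatment is estimated best, and each $w\in\mathcal W_{\rm opt}$ is estimated best on $U_w$. The screening covariates are independent of the teamwork sample. By Hoeffding's inequality, Step 1 keeps exactly $\mathcal W_{\rm opt}$.

We also use a consequence of the margin. If all estimates on $\mathcal W_{\rm opt}$ have $\ell_1$-error at most $e$, a greedy mistake has gap at most $2e$. Its regret per user is therefore at most
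$$4K^2C_0e^2.\tag{15}$$
If $e\le h/2$, the greedy rule also assigns all of $U_w$ to $w$.

*Case (a).* Here (14) gives $\tau<\hat\varepsilon_m\le4\varepsilon_m$. In a short run, $\chi(\varepsilon_m)\gtrsim1$, so the trivial regret bound suffices.

In a long run, the regret per user is $O(\hat\varepsilon_m)$. This is trivial if $\hat\varepsilon_m>c_1$. Otherwise screening is correct, and Lemma 1 places $\beta_w$ in $\Theta$ for each $w\in\mathcal W_{\rm opt}$. Since $R\gamma\lesssim s$, Theorem 2 gives
$$E|\langle\hat\beta_w-\beta_w,X\rangle|\lesssim\hat\varepsilon_m+s\sqrt{\ell/q}+s^4\ell/q\lesssim\hat\varepsilon_m.$$
The greedy regret is at most the sum of these errors over $w$. Finally, $\varepsilon_m\gtrsim s^{-2}$ implies $\hat\varepsilon_m\lesssim\psi(\varepsilon_m)$.

In both runs, then, the regret per user is $O(\zeta(\varepsilon_m))$. Also $(s\tau)^2\lesssim\zeta(\varepsilon_m)$.

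*Case (b).* The $\ell_1$-error is at most $64s\tau/\phi^2\le h/2$. By (15), the next epoch costs $O(n_m(s\tau)^2)$. If $m=0$, this is $O(N+q)$. Otherwise epoch $m-1$ ended in case (a), so the cost is $O(n_{m-1}\zeta(\varepsilon_{m-1}))$.

*Case (c).* Now $\varepsilon_m\le3\tau$ by (14). Suppose inductively that the estimates used in epoch $m$ had error at most $h/2$. Given the past, the rows for $w$ are i.i.d., and their second-moment matrix dominates $p_*E[XX^\top\mid X\in U_w]$.

By (8) and Lemma 1, the new error is at most
$$Cs(\varepsilon_m+\delta_{n_m})/\phi^2$$
for a universal $C$. For small $c_1$ this is at most $h/2$, which continues the induction. By (15), the next epoch costs $O(n_ms^2\varepsilon_m^2+s^2\ell)$. Since $\varepsilon_m\le3\tau$ and $c_1\le1/3$, we have $s^2\varepsilon_m^2=\zeta(\varepsilon_m)$.

Epoch 0 costs $O(N+q)$. Adding the cases proves the lemma. ∎

**Combining the runs.** Let $z_k$ be the $k$th summand of (6). If $\hat\varepsilon_k>s^{-2}$, then (14) gives $\hat\varepsilon_k/4\le\varepsilon_k\le3\hat\varepsilon_k$. Otherwise $\varepsilon_k\le3s^{-2}$, so $\chi(\varepsilon_k)\le3\psi(\varepsilon_k)$. Consequently,
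$$z_k\lesssim n_k\chi(\varepsilon_k)\lesssim z_k+n_k\psi(\varepsilon_k).$$
Put $B=\sum_{t\le T}\chi(\varepsilon(t))$. By (7), $\sum_kz_k\lesssim B$.

Let $m$ be the last epoch of the short run. Lemma 2 charges this run only for indices $k<m$, and the switching rule gives $\sum_{k<m}z_k\le s^6\ell$. The short run therefore costs
$$O\Big(N+s^2\ell\log T+\sum_{t\le T}\psi(\varepsilon(t))+\min\{s^6\ell,B\}\Big).$$

If the long run starts, then $s^6\ell\lesssim B$. It uses fresh users, so Lemma 2 and (7) bound its cost by the same expression. The exceptional events contribute $O(1)$. ∎

## E Proof of Theorem 5

**A delay mechanism.** Draw a parameter $\vartheta$ from a prior, with a covariate law that does not depend on $\vartheta$. Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer partitions of the parameter set. Let $I_t(x,w)$ be the smallest closed interval containing $f_{\vartheta'}(x,w)$ for all $\vartheta'$ in the $\mathcal P_t$-cell of $\vartheta$.

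For each user, draw an independent $Z$ uniform on $[-1,1]$ and set
$$Y(w)=\operatorname{sign}(f_\vartheta(X,w)-Z),\qquad D(w)=\#\{t\ge1:Z\in I_t(X,w)\}.$$
The outcome has the required mean. The intervals are nested, so
$$P(D(w)\ge t)=\tfrac12E|I_t(X,w)|.\tag{16}$$

Given $(X,Z)$, the $\mathcal P_t$-cell determines whether $D(w)<t$. On that event it also determines $D(w)$ and $Y(w)$. By induction over users, everything available when user $t$ is treated depends on $\vartheta$ only through this cell. Given that information and the cell, $\vartheta$ still follows the prior restricted to the cell.

It therefore suffices to bound the Bayes regret of an agent who is told the cell. Throughout, $b_g=2^{-g}/8$.

**Part 1.** Let $J=\lceil\log_4T\rceil$. For $w\le K$ and $g\le J$, a user has type $(w,g)$ with probability $2^{-g}/K$. For this type, treatment $w$ has feature $e_{(w,g)}$ and all other treatments have feature zero. The remaining users have all features zero. Take $\Theta=[-1,1]^p$ and $\theta_{(w,g)}=\pm b_g$ with independent fair signs.

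Let $k=k_t$ be the least positive integer with $4^{-k}\le K\varepsilon(t)$, or infinity if there is none. Let $\mathcal P_t$ reveal exactly the signs with $g<k$. For each treatment,
$$E|I_t|\le\frac1K\sum_{g\ge k}2^{-g}\cdot2b_g\le\varepsilon(t),$$
so the delay constraint holds by (16).

If $k\le J$, user $t$ has $g=k$ with probability $2^{-k}$. Every action then has expected regret $b_k/2$. The regret of this user is at least
$$4^{-k}/16\ge\min\{1,K\varepsilon(t)\}/64.$$
If $k>J$, then $K\varepsilon(t)<1/T$. Summing over $t$ proves part 1.

**Part 2: the instance.** Let $J=\lfloor\log_2s\rfloor$. Write the first $s$ covariates as $(x_0,z,r)\in\mathbb R\times\mathbb R^J\times\mathbb R^{s-J-1}$, and set the others to zero. Take
$$\beta_1=-\beta_2=\Big(\tfrac12,\ \vartheta_1,\dots,\vartheta_J,\ \frac{\mathbf 1}{8(s-J-1)}\Big).$$
The $\vartheta_g$ are independent. For $g<J$, $\vartheta_g=\pm b_g$ with a fair sign, and $\vartheta_J$ is uniform on $(0,b_J)$. Thus $\|\beta_w\|_0=s$ and $\|\beta_w\|_1\le3/4$.

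A user belongs to group $g\le J$ with probability $2^{-g}$, and otherwise to no group. Independently, the user is *clear* or *borderline* with equal probability.

- A clear user has independent fair signs in $x_0$ and $r$. In group $g$, $z=\pm e_g$ with another fair sign. With no group, $z=0$.
- A borderline user in group $g$ has $r=0$ and $z=e_g$. If $g<J$, then $x_0=0$. If $g=J$, then $x_0=-2u$ with $u$ uniform on $(0,b_J)$. With no group, the covariate is zero.

**The assumptions hold.** Clear users have gap above $1/2$, and borderline users have gap at most $1/8$. With $h=1/2$, the sets $U_1$ and $U_2$ consist of the clear users with $x_0=1$ and $x_0=-1$. Each has probability $1/4$.

On either set, the second-moment matrix $\Sigma$ is diagonal. On the support $S$, its entries are $2^{-g}$ for $z_g$ and one elsewhere. By Cauchy–Schwarz,
$$\|v_S\|_1^2\le(s+2^{J+1})\,v^\top\Sigma v\le3s\,v^\top\Sigma v.$$

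Consider the probability of a gap in $(0,y]$. Borderline groups $g<J$ contribute at most $4y$, by a geometric sum. Borderline group $J$ contributes at most $2^{-J-1}y/b_J=4y$. Clear users contribute at most $y$. Thus $C_0=9$ is valid.

**The delays are admissible.** Let $k=k_t$ be the least positive integer with $4^{-k}\le\varepsilon(t)$, so that $4^{-k}\ge\varepsilon(t)/4$. If $\varepsilon(t)=0$, reveal the whole parameter.

Otherwise, $\mathcal P_t$ reveals $\vartheta_g$ for $g<\min\{k,J\}$. If $k\ge J$, it also reveals which of $4^{k-J}$ equal subintervals contains $\vartheta_J$. These partitions are successively finer.

For $k<J$, we have $E|I_t|\le\sum_{g\ge k}2^{-g}\cdot2b_g\le4^{-k}$. For $k\ge J$, we have $E|I_t|=4^{-k}/8$. Hence (16) gives the delay constraint.

**The regret.** If $k<J$, user $t$ is borderline in group $k$ with probability $2^{-k-1}$. Either action then has expected regret $b_k$. This contributes $4^{-k}/16\ge\varepsilon(t)/64$.

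If $k\ge J$, then $\vartheta_J$ is uniform on a known interval of length
$$\delta=2^J4^{-k}/8\ge s\varepsilon(t)/64.$$
With probability $4\delta/3$, user $t$ is borderline in group $J$ with $u$ in the middle third of this interval. The gap is $2|\vartheta_J-u|$, so either action has expected regret at least $\delta/9$. This contributes at least $4\delta^2/27\gtrsim s^2\varepsilon(t)^2$.

In both cases, the Bayes regret of user $t$ is at least a constant times $\min\{\varepsilon(t),s^2\varepsilon(t)^2\}$. Summing over $t$ and choosing a parameter whose regret is at least the prior average completes the proof. ∎
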